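# A SHORT PROOF OF THE LINEAR CONVERGENCE RATE OF THE GENERALIZED PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xian and Guo proved that the generalized proximal point algorithm (GPPA) converges linearly for a proper closed convex function that has a minimizer and satisfies, on a sublevel set, the Polyak–Łojasiewicz inequality, an error bound, quadratic growth, or the restricted secant inequality. Their theorem concerns a starting point in the domain, relaxation parameters in $(0,1]$, and bounded stepsizes whose products with the relaxation parameters stay away from zero. We give a short, self-contained proof under the same assumptions, with smaller contraction factors. Everything follows from two classical estimates for one proximal step. In particular, the equivalence of the four conditions is proved rather than quoted, and its one difficult implication reduces to a geometric series.

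**Keywords.** Generalized proximal point algorithm, Error bound, Polyak–Łojasiewicz inequality, Quadratic growth.

## 1. Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be proper, closed and convex. We study the problem

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1.1}$$

whose solution set $S$ is taken to be nonempty and whose optimal value is written $f^*$. For $\lambda>0$, put

$$\operatorname{prox}_{\lambda,f}(x):=\arg\min_{y\in\mathbb{R}^n}\Big\{f(y)+\frac{1}{2\lambda}\|y-x\|^2\Big\}.$$

Iterating this mapping gives the proximal point algorithm (PPA) of Martinet [13] and Rockafellar [14]. Its linear convergence was obtained in [14] from a Lipschitz condition on $(\partial f)^{-1}$ at $0$, and by Leventhal [11] from metric subregularity. Liao, Ding and Zheng [12] obtained it from the four regularity conditions recalled in Section 2.

The generalized proximal point algorithm (GPPA) [8] moves only part of the way to the proximal point:

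$$p_k=\operatorname{prox}_{\lambda_k,f}(x_k),\qquad x_{k+1}=(1-\gamma_k)x_k+\gamma_kp_k, \tag{1.2}$$

where $\lambda_k>0$ and $\gamma_k\in(0,1]$. Linear rates for relaxed schemes appear in [5, 15, 16], and tight sublinear rates for a constant stepsize appear in [17]. Xian and Guo [18, Theorem 3.3] carried the results of [12] over to (1.2). They gave contraction factors for both the function value and the distance to $S$, valid from an explicit index $k_0$ onward.

The proof in [18] combines a sublinear estimate, three separate contraction arguments, and the equivalence of the four conditions, which is quoted from [12]. The difficult part of that equivalence is to bound the distance to $S$ from the Polyak–Łojasiewicz inequality. Bolte, Nguyen, Peypouquet and Suter [3] do this with the subgradient flow, and [12] uses slopes and Ekeland's variational principle. The most elementary earlier argument we know is that of Jin [10, Theorem 2.1]. It uses the convergence theorem for the PPA, a recursion between consecutive step lengths, and a limit of vanishing stepsizes. These three works cover more general functions or growth conditions than are needed here.

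Our aim is to prove the whole theorem of [18], including the equivalence, without these tools. We use two estimates for a single proximal step, each of them twice.

- The first estimate contracts the function value. With one suitable fixed stepsize, it also bounds the PPA steps by a geometric series, which settles the difficult implication.
- The second estimate contracts the distance, using the error bound and quadratic growth in the same line. It also shows that one convex potential decreases, which gives $k_0$.

The relaxation enters only through the definition of convexity.

The ingredients have precedents. Both estimates are cases of the classical proximal inequality; see Güler [9]. Bounding the length of a descent trajectory is Łojasiewicz's idea, which was applied to proximal sequences by Attouch and Bolte [1] and to growth conditions in [3, 10]. Potentials that mix squared distance and function value are standard (see, for example, [2]), and ours condenses the summation in [18, Theorem 3.1]. The contribution of this note is the shorter route through these ideas.

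Section 2 contains the two estimates and the equivalence. Section 3 proves the convergence rates, and Section 4 concludes.

## 2. Preliminaries

We abbreviate

$$h(x):=f(x)-f^*,\qquad d(x):=\operatorname{dist}(x,S),\qquad L:=\{x\mid h(x)\le\nu\},$$

where $\nu>0$ is fixed. Since $S$ is closed and convex, the projection $\Pi_S$ is well defined and the functions $d$ and $d^2$ are convex.

**Definition 2.1.** A vector $g$ belongs to the subdifferential $\partial f(x)$ if $f(x)$ is finite and

$$h(y)\ge h(x)+\langle g,y-x\rangle\qquad\text{for all }y\in\mathbb{R}^n. \tag{2.1}$$

Apart from the properties of $S$ above, we use only one standard fact: the point $p=\operatorname{prox}_{\lambda,f}(x)$ exists, is unique, and satisfies $(x-p)/\lambda\in\partial f(p)$.

**Definition 2.2.** The restricted secant inequality, the error bound, the Polyak–Łojasiewicz inequality and quadratic growth on $L$ are the following conditions, each with a positive constant:

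$$\mu_r\,d(x)^2\le\langle g,x-\Pi_S(x)\rangle\qquad\text{for all }x\in L,\ g\in\partial f(x), \tag{RSI}$$

$$d(x)\le\mu_e\|g\|\qquad\text{for all }x\in L,\ g\in\partial f(x), \tag{EB}$$

$$\mu_p\,h(x)\le\|g\|^2\qquad\text{for all }x\in L,\ g\in\partial f(x), \tag{PL}$$

$$\mu_q\,d(x)^2\le h(x)\qquad\text{for all }x\in L. \tag{QG}$$

Taking the infimum over $g$ in (EB) and (PL) gives the forms with $\operatorname{dist}(0,\partial f(x))$ used in [18], with the same constants.

**Lemma 2.3** (One proximal step). *Let $x\in\mathbb{R}^n$, $\lambda>0$, $p=\operatorname{prox}_{\lambda,f}(x)$ and $g=(x-p)/\lambda$. Then*

$$h(p)+\lambda\|g\|^2\le h(x), \tag{2.2}$$

$$d(p)^2+2\lambda h(p)+\lambda^2\|g\|^2\le d(x)^2. \tag{2.3}$$

*Proof.* We test the subgradient inequality for $g\in\partial f(p)$ at two points. At $x$ it is (2.2). At $z=\Pi_S(x)$ it reads $\langle g,p-z\rangle\ge h(p)$, so

$$d(x)^2=\|(p-z)+\lambda g\|^2\ge\|p-z\|^2+2\lambda h(p)+\lambda^2\|g\|^2 .$$

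Since $\|p-z\|\ge d(p)$, this gives (2.3). □

By (2.2), $x\in L$ implies $p\in L$. If (PL) holds, we may therefore apply it at $p$ in (2.2) and obtain

$$(1+\lambda\mu_p)\,h(p)\le h(x)\qquad\text{for all }x\in L. \tag{2.4}$$

**Lemma 2.4.** *The conditions* (RSI), (EB), (PL) *and* (QG) *on $L$ are equivalent.*

*Proof.* For $x\in L$ and $g\in\partial f(x)$, inequality (2.1) and the Cauchy–Schwarz inequality give

$$h(x)\le\langle g,x-\Pi_S(x)\rangle\le\|g\|\,d(x).$$

Hence (QG) implies (RSI) with $\mu_r=\mu_q$, (RSI) implies (EB) with $\mu_e=1/\mu_r$, and (EB) implies (PL) with $\mu_p=1/\mu_e$.

Now assume (PL) and let $x\in L$. Take $\lambda=3/\mu_p$, $y_0=x$ and $y_{j+1}=\operatorname{prox}_{\lambda,f}(y_j)$. All the $y_j$ lie in $L$, so (2.4) and (2.2) give, respectively,

$$h(y_j)\le4^{-j}h(x),\qquad \|y_{j+1}-y_j\|\le\sqrt{\lambda h(y_j)}\le2^{-j}\sqrt{\lambda h(x)}.$$

Thus $\{y_j\}$ converges to a point $y$ with $\|x-y\|\le2\sqrt{\lambda h(x)}$. Since $f$ is closed and $h(y_j)\to0$, we have $y\in S$. Therefore $d(x)^2\le4\lambda h(x)$, which is (QG) with $\mu_q=\mu_p/12$. □

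**Remark 2.5.** The value $\mu_p/12$ plays no role below, because Theorem 3.2 holds for all valid constants. The best constant $\mu_p/4$, known from [3] and attained by $f(x)=x^2$, can also be recovered from (2.2). For $s\ge0$ the function $t\mapsto\sqrt{t+s}-\sqrt t$ is nonincreasing, so (2.2) and (PL) give, for $x\in L$ and any $\lambda>0$,

$$\sqrt{h(x)}-\sqrt{h(p)}\ \ge\ \Big(\sqrt{1/\mu_p+\lambda}-\sqrt{1/\mu_p}\Big)\|g\|=\frac{\|x-p\|}{\sqrt{1/\mu_p+\lambda}+\sqrt{1/\mu_p}}.$$

Summing along the PPA with stepsize $\lambda$ and then letting $\lambda\to0$, as in [10], yields $d(x)\le2\sqrt{h(x)/\mu_p}$.

## 3. Linear Convergence Rate of the Generalized Proximal Point Algorithm

Since $\gamma_k\in(0,1]$, every convex function $\varphi$ that is finite at $x_k$ and $p_k$ satisfies

$$\varphi(x_{k+1})\le(1-\gamma_k)\varphi(x_k)+\gamma_k\varphi(p_k). \tag{3.1}$$

This transfers estimates from $p_k$ to $x_{k+1}$. We first use it to find when the iterates enter $L$, for which no regularity condition is needed.

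**Theorem 3.1** (Sublinear convergence rate). *Let $\{x_k\}$ be generated by* (1.2) *with $f(x_0)<+\infty$, $\gamma_k\in(0,1]$ and $0<\lambda_k\le\tilde\lambda$. Then, for all $k\ge0$,*

$$f(x_k)-f^*\le\frac{d(x_0)^2+2\tilde\lambda\,(f(x_0)-f^*)}{2\big(\tilde\lambda+\sum_{t=0}^{k-1}\lambda_t\gamma_t\big)}. \tag{3.2}$$

*Proof.* By (2.2) we have $h(p_t)\le h(x_t)$, so $\{h(x_t)\}$ is nonincreasing by (3.1). The function $V:=d^2+2\tilde\lambda h$ is convex, and (2.3) gives

$$V(p_t)\le d(x_t)^2+2(\tilde\lambda-\lambda_t)h(p_t)\le V(x_t)-2\lambda_th(x_t).$$

By (3.1), it follows that $V(x_{t+1})\le V(x_t)-2\lambda_t\gamma_th(x_t)$. Summing over $t<k$ and using $h(x_t)\ge h(x_k)$, we get

$$2\tilde\lambda h(x_k)\le V(x_k)\le V(x_0)-2h(x_k)\sum_{t=0}^{k-1}\lambda_t\gamma_t,$$

which is (3.2). □

**Theorem 3.2** (Linear convergence rate). *Let $f$ be proper, closed and convex with $S\ne\emptyset$, and suppose that one of* (RSI), (EB), (PL), (QG) *holds on $L$. Then all four hold. Let $\mu_p,\mu_e,\mu_q$ be any constants for which* (PL), (EB), (QG) *hold on $L$, and let $\{x_k\}$ be generated by* (1.2) *with $\lambda_k>0$ and $\gamma_k\in(0,1]$.*

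(i) *Whenever $x_k\in L$,*

$$f(x_{k+1})-f^*\le\omega_k\,(f(x_k)-f^*),\qquad \operatorname{dist}(x_{k+1},S)\le\theta_k\operatorname{dist}(x_k,S), \tag{3.3}$$

*where*

$$\omega_k=1-\gamma_k+\frac{\gamma_k}{1+\lambda_k\mu_p}<1,\qquad \theta_k=1-\gamma_k+\frac{\gamma_k}{\sqrt{1+2\lambda_k\mu_q+\lambda_k^2/\mu_e^2}}<1 .$$

(ii) *If $f(x_0)<+\infty$, $\lambda_k\le\tilde\lambda$ for all $k$, and $m:=\inf_k\lambda_k\gamma_k>0$, then $x_k\in L$, and hence* (3.3) *holds, for every index*

$$k\ \ge\ k_0:=\frac{d(x_0)^2+2\tilde\lambda\,(f(x_0)-f^*-\nu)}{2\nu m}.$$

*Proof.* All four conditions hold by Lemma 2.4.

(i) Let $x_k\in L$, so that $p_k\in L$. We use (2.4), and we insert (QG) and (EB) at $p_k$ into (2.3). This gives

$$(1+\lambda_k\mu_p)\,h(p_k)\le h(x_k),\qquad \big(1+2\lambda_k\mu_q+\lambda_k^2/\mu_e^2\big)\,d(p_k)^2\le d(x_k)^2 .$$

Now (3.1) with $\varphi=h$ and with $\varphi=d$ yields (3.3).

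(ii) The condition $k\ge k_0$ is the same as $d(x_0)^2+2\tilde\lambda h(x_0)\le2\nu(\tilde\lambda+km)$. By (3.2), it implies $h(x_k)\le\nu$. □

**Remark 3.3.** Theorem 3.2 contains [18, Theorem 3.3]. The factors stated there can be written as

$$\omega_k'=1-\gamma_k+\frac{\gamma_k}{1+\lambda_k\mu_p/2},\qquad \theta_k'=1-\gamma_k+\frac{\gamma_k}{\sqrt{1+\max\{2\lambda_k\mu_q,\ \lambda_k^2/\mu_e^2\}}},$$

so $\omega_k<\omega_k'$ and $\theta_k<\theta_k'$. The threshold stated there is our $k_0$ with $d(x_0)$ replaced by $\|x_0-x^*\|\ge d(x_0)$, where $x^*\in S$. The conditions $f(x_0)<+\infty$ and $m>0$ only ensure that this threshold is a finite number.

Under the assumptions of (ii), the factors are uniformly below one:

$$\omega_k\le1-\frac{m\mu_p}{1+\tilde\lambda\mu_p},\qquad\theta_k\le1-\frac{m\mu_q}{1+2\tilde\lambda\mu_q}.$$

In the global case $\nu=+\infty$, the proofs of Lemma 2.4 and of (i) still apply, since an inequality with infinite right-hand side is trivial. Then (3.3) holds for all $k\ge0$.

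**Remark 3.4.** For $\gamma_k=1$, the factor $\omega_k=(1+\lambda_k\mu_p)^{-1}$ is known from the analysis of the forward–backward method in [7]. It is not optimal: under global (PL), a longer argument that differentiates the Moreau envelope in its parameter gives the sharp PPA factor $(1+\lambda_k\mu_p/2)^{-2}$; see [4, 6].

## 4. Conclusion

We have proved the linear convergence theorem of Xian and Guo for the GPPA on convex functions, under their assumptions and with smaller contraction factors. The argument uses only the subgradient inequality at a proximal point, convexity, and a geometric series. It does not rely on any earlier convergence theorem or equivalence result.
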